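# How Non-Local Must an Efficient Smoother Be? The Locality–Efficiency Frontier, in Bits, for Marginal Longitudinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study marginal nonparametric regression with $n$ subjects, a fixed number of observations per subject, a known nonsingular covariance matrix, and a known bounded joint design density whose pooled marginal is bounded away from zero. Generalized least squares splines gain efficiency from within-subject correlation, and they use distant observations to do so. We determine how much non-locality a given gain requires of any estimator. Non-locality is measured by the number of bits exchanged, in any number of rounds, between the data inside a fixed interval of covariate values and the data outside it. Suppose that $R$ bits per subject enter the interval, and that the number of bits leaving it is of larger order than $n$ and of smaller order than $n\log n$. We prove that the minimax integrated mean squared error on the interval, over a Sobolev class, is asymptotically Pinsker's bound evaluated at a rate–distortion functional of the covariance and the design. For independent uniform covariates the functional is explicit and no bits need to leave. When correlation crosses the boundary of the interval, no finite $R$ gives full efficiency. We also find the sharp multiple of $n\log n$ outgoing bits above which this obstruction disappears. Finally, for Gaussian errors we prove that the generalized least squares smoothing spline is itself non-local in this sense.

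KEY WORDS: Clustered data; Communication complexity; Generalized least squares; Locality; Minimax efficiency; Pinsker's constant; Smoothing splines; Working independence.

Short title: The Locality–Efficiency Frontier

## 1 INTRODUCTION

This paper asks how non-local a regression estimator must be if it is to profit from within-subject correlation. We find an exact exchange rate between the information that an estimator draws from distant observations and the efficiency that it can reach.

Subject $i=1,\dots,n$ has responses $Y_i=(Y_{i1},\dots,Y_{im})^\top$ and time-varying covariates $X_i=(X_{i1},\dots,X_{im})^\top$, with $m\ge2$ fixed. The marginal model is
$$Y_{ij}=g(X_{ij})+\varepsilon_{ij},\qquad E(\varepsilon_i\mid X_i)=0,\qquad \operatorname{cov}(\varepsilon_i\mid X_i)=\Sigma. \tag{1}$$

Lin and Carroll (2000) found that conventional kernel estimating equations for $g$ work best when the correlation is ignored. Welsh, Lin and Carroll (2002) gave evidence that splines behave differently in two ways: they benefit from the true covariance, and their equivalent kernels are not local. They proposed the second fact as a partial explanation of the first. Wang (2003) then constructed a kernel estimator that does use the correlation. Lin, Wang, Welsh and Carroll (2004) showed that it is asymptotically equivalent to the spline, and that both can be computed by repeatedly smoothing pseudo-observations. Chen, Fan and Jin (2008) studied linear minimax efficiency.

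These results do not say how much non-locality efficiency requires. A nonlinear estimator might recover the gain from a few global summaries, such as a pilot curve or binned residuals. Equivalent kernels cannot decide this, because they describe only linear estimators. We therefore cut the data at the ends of an interval and count the bits that cross the cut, as in communication complexity (Yao, 1979).

The simplest case shows the form of the answer. Take independent uniform covariates, an exchangeable $\Sigma$, and $r$ incoming bits per observation in the interval. As $n\to\infty$ and then the interval shrinks, the best attainable efficiency tends to
$$1-\rho_*^2\,4^{-r}, \tag{2}$$
where $\rho_*$ is the multiple correlation between one error and the other errors of the same subject. At $r=0$ this is the efficiency of working independence. One bit recovers three quarters of the loss, and no finite number of bits recovers all of it.

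The closest work in information theory is that of Ahlswede and Burnashev (1990), who treated parametric estimation with a one-way message from a holder of correlated data. Hadar, Liu, Polyanskiy and Shayevitz (2019) studied interactive estimation of a correlation, and Liu (2021) found rates for interactive pointwise density estimation. Zhu and Lafferty (2018a) and Cai and Wei (2021) found nonparametric rates when machines hold independent samples. Zhu and Lafferty (2018b) obtained an exact constant when the final estimate is quantized. In our problem the two parts of the data are dependent, interaction is unrestricted, and the whole effect lies in the constant. The main new tool is Lemma 1 of Appendix B, which shows that smoothing over many design points forces a procedure to transmit residuals individually.

Section 2 defines the measure of locality. Section 3 gives the minimax results, and Section 4 evaluates them in examples. Section 5 returns to smoothing splines, and Section 6 discusses the scope of the results. Proofs are in the appendices.

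## 2 Measuring Locality: Theory

### 2.1 Preliminaries

We assume (1) and the following conditions throughout.

1. Subjects are independent and identically distributed. The vector $X_i$ has a bounded density $f$ on $[0,1]^m$ with marginals $f_j$, and $f_+=\sum_jf_j$ is bounded away from zero.
2. The matrix $\Sigma=(\sigma_{jk})$ is fixed and positive definite, with inverse $\Omega=(\sigma^{jk})$. Also $E(\|\varepsilon_i\|^4\mid X_i)\le M_4$, where $M_4$ is large enough to admit Gaussian errors.
3. For an integer $q\ge1$ and constants $Q,L>0$, the function $g$ belongs to
$$\mathcal G=\Big\{g\in H^q[0,1]:\ \int_0^1\{g^{(q)}\}^2\le Q,\ \sup|g|\le L\Big\}.$$

The quantities $f,\Sigma,q,Q,L$ are known. Fix an interval $W\subset[0,1]$ of length $w>0$, called the window. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(W)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

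### 2.2 Procedures With Limited Exchange

The *inside* holds the records $(i,j,X_{ij},Y_{ij})$ with $X_{ij}\in W$, and the *outside* holds the rest. Both know a random element $\xi$ that is independent of the data.

The two sides send each other bits. Who speaks next, and when the exchange stops, are determined by $\xi$ and the earlier bits. Each bit is a measurable function of these and of the sender's records. At the end, the inside computes $\hat g$ on $W$ from its records, $\xi$ and the transcript $\Pi$.

We call this a $(B_{\rm in},B_{\rm out})$-*procedure* if at most $B_{\rm in}$ bits enter the window and at most $B_{\rm out}$ bits leave it. Neither computation nor the number of rounds is restricted. The minimax risk is
$$\mathcal M_n(B_{\rm in},B_{\rm out})=\inf\ \sup\ E\|\hat g-g\|^2 .$$
The infimum is over such procedures. The supremum is over $g\in\mathcal G$ and the error distributions allowed above.

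Familiar local methods exchange very little. A working independence kernel estimator with compact support and bandwidth $h$ needs only the $O_p(nh)$ outside records next to the window. A working independence smoothing spline depends on the outside only through a quadratic function of its derivatives at the ends of $W$. With the usual bandwidths and $O(\log n)$ bits per number, both use $o(n)$ bits. So does the exchange of a pilot curve or a covariance estimate.

### 2.3 Information Functions

For a generic subject let $S=\{j:X_j\in W\}$, and let $T$ be its complement. Both sides know $S$ from the labels that they hold. Put
$$F=\Omega_{ST}\Omega_{TT}^{-1/2},\qquad \zeta=\Omega_{TT}^{-1/2}(\Omega\varepsilon)_T=\Omega_{TT}^{1/2}\varepsilon_T+F^\top\varepsilon_S .$$
Given $X$, the vector $\zeta$ has identity covariance and is uncorrelated with $\varepsilon_S$. Block inversion gives
$$FF^\top=\Omega_{SS}-\Sigma_{SS}^{-1},\qquad(\Omega\varepsilon)_S=\Sigma_{SS}^{-1}\varepsilon_S+F\zeta . \tag{3}$$
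Thus $F\zeta$ is the part of the generalized least squares score that the inside lacks.

An *allocation* is a measurable rule $\Gamma=\Gamma(S,X_S)$ whose value is a symmetric matrix indexed by $T$, with $0\prec\Gamma\preceq I$. It represents the covariance of $\zeta$ that remains after the exchange. Empty matrices have determinant one. The cost of $\Gamma$, and its information at $t\in W$, are
$$\ell(\Gamma)=-\tfrac12E\log_2\det\Gamma,\qquad J_\Gamma(t)=\sum_{j=1}^mf_j(t)\,E\{(\Omega_{SS}-F\Gamma F^\top)_{jj}\mid X_j=t\}.$$

Write $J_0$ for $J_\Gamma$ when $\Gamma=I$. By (3),
$$J_{\rm ind}:=\sum_jf_j/\sigma_{jj}\ \le\ J_0\ \le\ J_\Gamma\ \le\ J_\infty:=\sum_j\sigma^{jj}f_j .$$
All these functions are bounded above and away from zero. The extremes determine the variances of working independence and of Wang's (2003) estimator. Define
$$V(R)=\inf_{\ell(\Gamma)\le R}\int_W\frac{dt}{J_\Gamma(t)}\quad(0\le R<\infty),\qquad V(\infty)=\int_W\frac{dt}{J_\infty(t)}. \tag{4}$$
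This is a convex problem that involves only one subject.

Finally, let $S^\circ=\{j\in S:\sigma^{jk}\ne0\text{ for some }k\in T\}$, which indexes the nonzero rows of $F$. Put
$$\kappa=E\operatorname{rank}(\Sigma_{ST}),\qquad\nu=E|S^\circ| .$$
Since $\Omega_{ST}=-\Sigma_{SS}^{-1}\Sigma_{ST}\Omega_{TT}$, the matrices $F$ and $\Sigma_{ST}$ have the same rank. Hence $\kappa>0$ if and only if $\nu>0$. In that case we say that correlation crosses the boundary of the window.

## 3 Locality and Efficiency: Asymptotic Results

### 3.1 The Frontier

Let $\alpha=2q/(2q+1)$, and let
$$\mathsf P=\{(2q+1)Q\}^{1/(2q+1)}\Big\{\frac q{\pi(q+1)}\Big\}^{\alpha}$$
be the constant of Pinsker (1980).

**Theorem 1.** *Assume Conditions 1–3. Suppose that $B_{\rm in}/n\to R\in[0,\infty]$, $B_{\rm out}/n\to\infty$ and $B_{\rm out}=o(n\log n)$. Then*
$$\lim_{n\to\infty}n^{\alpha}\mathcal M_n(B_{\rm in},B_{\rm out})=\mathsf P\,V(R)^{\alpha}. \tag{5}$$
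*The lower bound does not need $B_{\rm out}/n\to\infty$, and it holds already for Gaussian errors. The limit is attained with $B_{\rm out}=0$ if $R=0$, if $R=\infty$, or if the $X_{ij}$ are independent and uniform. For $R=\infty$ the lower bound holds for all estimators.*

The case $R=\infty$ is the counterpart of the bound for independent data in Efromovich (1996). We call a sequence of estimators *efficient* if its maximum risk attains this bound. The ratio $V(\infty)/V(R)$ is the best efficiency available at rate $R$, expressed as a ratio of sample sizes.

**Proposition 1.** *Assume Conditions 1 and 2.*

*(a) If $\kappa>0$, there are constants $c,C$ such that, for all $R\ge0$,*
$$c\,4^{-R/\kappa}\le V(R)-V(\infty)\le C\,4^{-R/\kappa}.$$

*(b) $V(0)=\int_WJ_0^{-1}$, and $V(0)/\int_WJ_{\rm ind}^{-1}\to1$ as $w\to0$.*

By Theorem 1, a procedure that imports $o(n)$ bits and exports $o(n\log n)$ bits can do no better than one that discards the outside data. By Proposition 1(b), its advantage over working independence vanishes on short windows. The phenomenon found by Lin and Carroll (2000) therefore holds, in the minimax sense, for every such procedure, including nonlinear and iterative ones.

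### 3.2 When Is Full Efficiency Possible?

There is a second way to use the correlation. The inside can export its covariate values accurately enough for the outside to do the smoothing. The next theorem gives the exact cost of reaching efficiency in this way.

**Theorem 2.** *Assume Conditions 1–3 and $\kappa>0$. Suppose that $B_{\rm out}/(n\log_2n)\to\beta\in[0,\infty)$.*

*(a) If $\beta<\nu/(2q+1)$, then $n^\alpha\mathcal M_n\to\mathsf PV(\infty)^\alpha$ if and only if $B_{\rm in}/n\to\infty$.*

*(b) If $\beta>\nu/(2q+1)$, then $n^\alpha\mathcal M_n\to\mathsf PV(\infty)^\alpha$ whenever $B_{\rm in}\ge n^{1/2}$.*

The optimal bandwidth has order $n^{-1/(2q+1)}$. The threshold is thus the cost of locating, to within one bandwidth, each of the roughly $n\nu$ inside observations whose score involves an outside observation.

One consequence concerns computation. Suppose that an algorithm makes $p$ passes through the records sorted by covariate, keeps $b$ bits between records, and reads its fit from its final state. Passing that state across the ends of $W$ gives a procedure with $B_{\rm in},B_{\rm out}\le(p+1)b$. If $\kappa>0$, the algorithm can therefore be efficient only if $pb/n\to\infty$.

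## 4 Efficiency Comparisons: Numerical Results

Let the $X_{ij}$ be independent and uniform, as in the examples of Welsh et al. (2002). Pattern $S$ then has probability $p_S=w^{|S|}(1-w)^{m-|S|}$. Let $d_{Sl}$ be the positive eigenvalues of $\Omega_{SS}-\Sigma_{SS}^{-1}$. Appendix A shows that, if $\kappa>0$, the frontier is traced by $\mu>0$ through
$$R=\frac12\sum_{S,l}p_S\max\Big(0,\log_2\frac{d_{Sl}}\mu\Big),\qquad \frac{V(\infty)}{V(R)}=1-\frac{\sum_{S,l}p_S\min(d_{Sl},\mu)}{w\operatorname{tr}\Omega}. \tag{6}$$

For $m=2$, equal variances, correlation $\rho$ and $w<1$, this reduces to
$$V(\infty)/V(R)=1-(1-w)\,\rho^2\,4^{-R/\{2w(1-w)\}}.$$

For exchangeable $\Sigma$ and any $m$, put $R=mwr$ and let $w\to0$. Patterns with $|S|\ge2$ have probability $O(w^2)$, and each singleton has the eigenvalue $\sigma^{11}-1/\sigma_{11}$. This gives (2), with $\rho_*^2=1-1/(\sigma_{11}\sigma^{11})$. Table 1 lists some values.

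| $\rho$ | $r=0$ | $r=1/2$ | $r=1$ | $r=2$ |
|---|---|---|---|---|
| 0.4 | 0.771 | 0.886 | 0.943 | 0.986 |
| 0.6 | 0.550 | 0.775 | 0.888 | 0.972 |
| 0.8 | 0.289 | 0.644 | 0.822 | 0.956 |

*Table 1: The limiting efficiency (2) for $m=3$ and exchangeable correlation $\rho$, with $r$ incoming bits per observation in the window.*

Welsh et al. (2002) argued that non-locality grows with the correlation of the responses and falls with the correlation of the covariates. Both claims have quantitative counterparts here. In (2), an efficiency of $1-\eta$ with $\eta<\rho_*^2$ costs $\frac12\log_2(\rho_*^2/\eta)$ bits per observation. For a general design, Proposition 1 shows that it costs $\frac\kappa2\log_2(1/\eta)+O(1)$ bits per subject as $\eta\to0$. If $m=2$, $\sigma_{12}\neq0$ and $W=[0,t]$, then
$$\kappa=\Pr(X_1\le t)+\Pr(X_2\le t)-2\Pr(X_1\le t,X_2\le t),$$
which decreases as the covariates become more concordant.

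## 5 Non-Locality of Smoothing Splines

The generalized least squares smoothing spline $\hat g_\lambda$ minimizes
$$n^{-1}\sum_{i=1}^n\{Y_i-u(X_i)\}^\top\Omega\{Y_i-u(X_i)\}+\lambda\int_0^1\{u^{(q)}\}^2,$$
where $u(X_i)$ is the vector with entries $u(X_{ij})$. It need not attain Pinsker's constant, so its non-locality requires a separate statement.

**Theorem 3.** *Assume Conditions 1–3, Gaussian errors and $\kappa>0$. Let $\lambda=h^{2q}$, where $h\asymp n^{-s}$ and $0<s<1/2$. Suppose that $B_{\rm in}/n\to R<\infty$ and $B_{\rm out}=o(n\log n)$. Then, for every $g\in\mathcal G$ and every sequence of $(B_{\rm in},B_{\rm out})$-procedures,*
$$\liminf_{n\to\infty}\ nh\,E\|\hat g-\hat g_\lambda\|^2\ge c\,4^{-R/\kappa},$$
*where $c>0$ does not depend on $R$, $g$ or the procedures.*

The squared stochastic error of the spline has order $1/(nh)$. Hence no procedure that exchanges $O(n)$ bits is asymptotically equivalent to the spline in mean square on $W$. This strengthens the non-locality asserted in Section 4 of Welsh et al. (2002), because it does not depend on how the estimator is represented.

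## 6 Discussion

Welsh et al. (2002) suggested that the efficiency of splines is connected with their non-locality. Under Conditions 1–3 the connection is a necessity, and (5) gives its exact form. The pseudo-observations of Lin et al. (2004) are smoothed locally, but forming them moves individual residuals across the window boundary. Theorems 1 and 2 show that no exchange of $o(n)$ bits can replace this step.

The results concern integrated risk on a fixed window, with fixed $m$, a fixed nonsingular $\Sigma$ and a bounded joint design density. They do not cover pointwise risk or growing clusters. We have taken the design, the covariance and the smoothness class as known. The code used to attain (5) relies on shared randomness and is not proposed as a practical algorithm. For $0<\beta<\nu/(2q+1)$ we have determined when efficiency is possible but not the exact risk, and we have not treated $\beta=\nu/(2q+1)$.

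## Appendix A Properties of the Frontier

We use two standard facts about positive definite matrices. The function $\log\det$ is concave, and the determinant is at most the product of the determinants of the diagonal blocks (Fischer's inequality).

*Proof of Proposition 1.* The information functions are bounded above and below, so $\int_W(J_\Gamma^{-1}-J_\infty^{-1})$ is within constant factors of
$$\int_W(J_\infty-J_\Gamma)=E\operatorname{tr}(F\Gamma F^\top).$$
Let the columns of $P$ be an orthonormal basis of the row space of $F$. There are finitely many patterns, so $\operatorname{tr}(F\Gamma F^\top)\ge c\operatorname{tr}(P^\top\Gamma P)$. Fischer's inequality and $\Gamma\preceq I$ give $\det(P^\top\Gamma P)\ge\det\Gamma$.

The expected counting measure of the eigenvalues of $P^\top\Gamma P$ has mass $\kappa$. Jensen's inequality for this measure gives
$$\int_W(J_\infty-J_\Gamma)\ge c\,\kappa\,4^{-\ell(\Gamma)/\kappa}. \tag{A.1}$$
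Conversely, $\Gamma=I-(1-4^{-R/\kappa})PP^\top$ has cost $R$ and satisfies $F\Gamma F^\top=4^{-R/\kappa}FF^\top$. This proves (a).

For (b), zero cost forces $\Gamma=I$ almost surely. The pair densities are bounded, so $f_j(t)\Pr(S\ne\{j\}\mid X_j=t)\le Cw$. Hence $0\le J_0-J_{\rm ind}\le Cw$, with $C$ independent of $W$. ∎

*Proof of (6).* Let the covariates be independent and uniform. Replacing $\Gamma$ by $E(\Gamma\mid S)$ does not increase the cost. It preserves $\int_WJ_\Gamma$ and makes $J_\Gamma$ constant, so it does not increase $\int_WJ_\Gamma^{-1}$. Allocations that depend only on $S$ therefore suffice. For these,
$$J_\Gamma=\operatorname{tr}\Omega-w^{-1}\sum_Sp_S\operatorname{tr}(F\Gamma F^\top).$$
By Fischer's inequality we may take $\Gamma$ diagonal in an eigenbasis of $F^\top F$. The Lagrange conditions give the entries $\min(1,\mu/d_{Sl})$, and the entry 1 on the null space. ∎

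## Appendix B The Part of the Score That Is Not Transmitted

In this appendix the errors are Gaussian. The function $g$ may be random, provided that it is independent of the covariates, the errors and $\xi$.

Let $K=K_n\to\infty$. Let $\Phi=\Phi_n$ be a nonrandom map from $W$ to $L^2(W)$ such that
$$\|\Phi(x)\|^2\le C_0K,\qquad\Big\|\int_W\Phi(x)p(x)\,dx\Big\|^2\le C_0\|p\|^2\quad\text{for all }p\in L^2(W). \tag{B.1}$$
Put $\Phi=0$ off $W$. By duality, $\int\langle\varphi,\Phi(x)\rangle^2dx\le C_0\|\varphi\|^2$. Since the pair densities are bounded,
$$E|\langle\Phi(X_j),\Phi(X_k)\rangle|\le C\Big(\int_W\|\Phi(x)\|^2dx\Big)^{1/2}\le CK^{1/2}\qquad(j\ne k). \tag{B.2}$$

Let $\mathcal F$ be generated by $g$, $\xi$ and all the $(S_i,X_{iT_i},\varepsilon_{iS_i})$. Let $X_{\rm in}$ collect the inside covariates, and put $\mathcal A=\sigma(\mathcal F,X_{\rm in},\Pi)$. The output of any procedure is $\mathcal A$-measurable. Define
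$$U=\sum_i\sum_{j\in S_i}\Phi(X_{ij})(\Omega\varepsilon_i)_j,\qquad\mathcal E_n=E\|U-E(U\mid\mathcal A)\|^2 .$$

**Lemma 1.** *If $B_{\rm in}/n\to R<\infty$ and $B_{\rm out}=o(n\log K)$, then there are allocations $\Gamma_n$ with $\ell(\Gamma_n)\le R$ such that*
$$\mathcal E_n\ge n\int_W\|\Phi(t)\|^2\{J_\infty(t)-J_{\Gamma_n}(t)\}\,dt-o(nK).$$

**Lemma 2.** *Let $\epsilon,c_0>0$ and $R<\infty$. Suppose that $B_{\rm in}\le Rn$, that $B_{\rm out}\le(\nu-\epsilon)n\log_2K$, and that*
$$\limsup_n\Pr\{\|\Phi(X_j)\|^2<c_0K\text{ for some }j\in S\}\le\epsilon/(2m).$$
*Then $\liminf\mathcal E_n/(nK)\ge c_*$, where $c_*>0$ depends only on $R,\epsilon,c_0,C_0$ and $\Sigma$.*

### B.1 Two Entropy Bounds

Stack the $\zeta_i$ into a vector $\boldsymbol\zeta$, whose dimension $d\le mn$ is $\mathcal F$-measurable. Given $\mathcal F$, this vector is standard normal and independent of $X_{\rm in}$. Also given $\mathcal F$, the inside records are functions of $X_{\rm in}$ and the outside records are functions of $\boldsymbol\zeta$.

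A transcript occurs exactly when each side's records are consistent with the bits that side sent. Its indicator is therefore a function of $X_{\rm in}$ times a function of $\boldsymbol\zeta$. This is the rectangle property of communication protocols. It implies that $X_{\rm in}$ and $\boldsymbol\zeta$ remain independent given $(\mathcal F,\Pi)$.

Hence $\Delta=\operatorname{cov}(\boldsymbol\zeta\mid\mathcal A)$ is $(\mathcal F,\Pi)$-measurable. It is almost surely positive definite, and $E(\Delta\mid\mathcal F,X_{\rm in})\preceq I$.

Write $\mathsf h$ and $\mathsf I$ for differential entropy and mutual information in bits. Given $(\mathcal F,X_{\rm in})$, the transcript takes at most $2^{B_{\rm in}}$ values. The Gaussian law maximizes entropy for a given covariance, so
$$-\tfrac12E\log_2\det\Delta\le\mathsf I(\boldsymbol\zeta;\Pi\mid\mathcal F,X_{\rm in})\le B_{\rm in}. \tag{B.3}$$

Similarly, by independence, $\mathsf I(X_{\rm in};\Pi\mid\mathcal F)\le\mathsf I(X_{\rm in};\Pi\mid\mathcal F,\boldsymbol\zeta)\le B_{\rm out}$. For one subject, $\mathsf h(X_S\mid S,X_T)\ge-\log_2\sup f-m$. Therefore
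$$\mathsf h(X_{\rm in}\mid\mathcal F,\Pi)\ge-B_{\rm out}-Cn. \tag{B.4}$$

### B.2 Proof of Lemma 1

*Step 1: the smoothing weights are unpredictable.* List the inside covariates as $X_a$, $a=1,2,\dots$, in the order of their labels. Let $p_a$ be the conditional density of $X_a$ given $\mathcal F$, $\Pi$ and the earlier inside covariates. Put
$$\Phi_a=\Phi(X_a),\qquad\Phi_a''=\int\Phi(x)p_a(x)\,dx,\qquad\Phi_a'=\Phi_a-\Phi_a''.$$

By (B.4) and the chain rule, $E\sum_a\int p_a\log_2p_a\le B_{\rm out}+Cn$. Let $\pi_a=\int p_a1(p_a>K^{1/2})$. Since $p\log_2p\ge-1$,
$$E\sum_a\pi_a\le\frac{2(B_{\rm out}+Cn)}{\log_2K}=o(n).$$
Split $p_a$ according to whether it exceeds $K^{1/2}$. Apply the second bound in (B.1) to the lower part and the first bound to the upper part. This gives $\|\Phi_a''\|^2\le2C_0(K^{1/2}+K\pi_a)$, so $E\sum_a\|\Phi_a''\|^2=o(nK)$. Choose $b_n\to\infty$ so slowly that
$$b_n\,E\sum_a\|\Phi''_a\|^2=o(nK). \tag{B.5}$$

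*Step 2: the untransmitted residuals cannot cancel.* Obtain $\tilde\Delta$ from $\Delta$ by lowering every eigenvalue above $b_n$ to $b_n$. Let $\mathbf F$ be block diagonal with blocks $F_i$, and put $M=\mathbf F\tilde\Delta\mathbf F^\top$. By (3) and $\Delta\succeq\tilde\Delta$,
$$\mathcal E_n=E\sum_{a,b}(\mathbf F\Delta\mathbf F^\top)_{ab}\langle\Phi_a,\Phi_b\rangle\ \ge\ E\sum_{a,b}M_{ab}\langle\Phi_a,\Phi_b\rangle=:[\Phi]^2 .$$
Here $[\cdot]$ is a seminorm on random arrays. The operator norm of $M$ is at most $Cb_n$, so $[\Phi'']^2=o(nK)$ by (B.5).

Given $(\mathcal F,\Pi)$, the matrix $M$ is fixed and the $\Phi'_a$ are martingale differences. Thus
$$[\Phi']^2=E\sum_aM_{aa}(\|\Phi_a\|^2-\|\Phi''_a\|^2)=E\sum_aM_{aa}\|\Phi_a\|^2-o(nK).$$
This is $O(nK)$, because $E\operatorname{tr}\Delta\le mn$. The triangle inequality now gives
$$\mathcal E_n\ge E\sum_aM_{aa}\|\Phi_a\|^2-o(nK). \tag{B.6}$$

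*Step 3: the procedure defines an allocation.* Let $\tilde\Delta_{ii}$ be the diagonal block for subject $i$, and put
$$\Gamma(s,x)=n^{-1}\sum_iE(\tilde\Delta_{ii}\mid S_i=s,\ X_{is}=x).$$
Then $0\prec\Gamma\preceq I$, and the main term in (B.6) equals $n\int_W\|\Phi\|^2(J_\infty-J_\Gamma)$.

We have $\ln\det\Delta-\ln\det\tilde\Delta\le\operatorname{tr}\Delta/b_n$. Concavity, Fischer's inequality and (B.3) therefore give
$$n\,\ell(\Gamma)\le-\tfrac12E\log_2\det\tilde\Delta\le B_{\rm in}+Cn/b_n=n\{R+o(1)\}.$$

If $\ell(\Gamma)\le R$, take $\Gamma_n=\Gamma$. Otherwise take $\Gamma_n=(1-t)\Gamma+tI$ with $t=1-R/\ell(\Gamma)$, which has cost at most $R$. Since $\operatorname{tr}(I-\Gamma)\le-\ln\det\Gamma$,
$$E\operatorname{tr}(\Gamma_n-\Gamma)\le(2\ln2)\{\ell(\Gamma)-R\}=o(1).$$
The replacement changes the main term by $o(nK)$. ∎

### B.3 Proof of Lemma 2

Let $F_{ij}$ be row $j$ of $F_i$, and put $\Psi_i=\sum_{j\in S_i}\Phi(X_{ij})F_{ij}$, an element of $L^2(W)^{T_i}$. Let $\Psi_i''$ be its conditional mean given $\mathcal F$, $\Pi$ and the covariates of earlier subjects. Put $\Psi_i'=\Psi_i-\Psi''_i$. All three have squared norm at most $CK$.

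Let $3c_1$ be $c_0$ times the smallest squared norm of a nonzero row of $F$, over all patterns. Define the event
$$D_i=\{\langle\Psi''_i,\Phi(X_{ij})F_{ij}\rangle\ge c_1K\text{ for all }j\in S_i^\circ\}.$$
The dual form of (B.1) gives $\int\langle\Psi_i'',\Phi(x)F_{ij}\rangle^2dx\le CK$. On $D_i$, each $X_{ij}$ with $j\in S^\circ_i$ thus lies in a set of length at most $C/K$ that is determined by the conditioning variables.

Conditioning also on the indicator of $D_i$ costs at most one bit. Hence the conditional entropy of $X_{iS_i}$ is at most $1-\log_2(K/C)\,E(|S_i^\circ|1_{D_i})$. Summing and using (B.4), we get $\sum_iE(|S^\circ_i|1_{D_i})\le n\{\nu-\epsilon+o(1)\}$. Consequently
$$\sum_i\Pr(D_i^c)\ge n\{\epsilon/m-o(1)\}.$$

By (B.2) and the hypothesis, with probability at least $1-\epsilon/(2m)-o(1)$ we have $\langle\Psi_i,\Phi(X_{ij})F_{ij}\rangle\ge2c_1K$ for all $j\in S_i^\circ$. If this happens and $D_i$ fails, the Cauchy–Schwarz inequality gives $\|\Psi'_i\|^2\ge cK$. Thus, for large $n$,
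$$\sum_iE\|\Psi_i'\|^2\ge c\,nK. \tag{B.7}$$

Let $\Theta$ be $K^{-1}$ times the conditional expectation, given $(\mathcal F,\Pi)$, of the $d\times d$ Gram matrix of the components of all the $\Psi_i$. Then $\mathcal E_n=K\,E\operatorname{tr}(\Delta\Theta)$. For $\mu>0$ the matrix $\Delta(I+\Theta/\mu)$ has positive eigenvalues, so its trace minus $d$ is at least its log determinant. Using $E\operatorname{tr}\Delta\le Ed$ and (B.3), we obtain
$$\frac{\mathcal E_n}{\mu K}\ge E\ln\det(I+\Theta/\mu)-(2\ln2)Rn .$$

Define $\Theta_i'$ from $\Psi_i'$ in the same way as $\Theta$. The components of $\Psi_i'$ are conditionally orthogonal to $\Psi_i''$ and to the earlier $\Psi_l$. Hence the Schur complement of block $i$ of $I+\Theta/\mu$, relative to the earlier blocks, is at least $I+\Theta'_i/\mu$.

Since $\operatorname{tr}\Theta_i'\le C$, concavity of the logarithm and (B.7) give
$$E\ln\det(I+\Theta/\mu)\ge\sum_iE\ln(1+\operatorname{tr}\Theta_i'/\mu)\ge c\,n\ln(1+C/\mu).$$
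Choose $\mu$ so small that $c\ln(1+C/\mu)\ge(2\ln2)R+1$. The lemma holds with $c_*=\mu$. ∎

## Appendix C Minimax Lower Bounds

We use the van Trees argument (Gill and Levit, 1995). As in Barnes, Han and Özgür (2020), the score is replaced by its conditional expectation given the available information. The errors are Gaussian, and we may assume that $|\hat g|\le L$.

### C.1 A Least Favorable Weight

For $R<\infty$ the set $\{J_\Gamma:\ell(\Gamma)\le R\}$ is convex, and its closure in $L^2(W)$ is weakly compact. The functional $\int_WJ^{-1}$ is convex and continuous on this closure, so it has a minimizer $J_*$ there. For $R=\infty$ take $J_*=J_\infty$. In both cases, differentiation along segments from $J_*$ gives
$$\int_WJ_\Gamma/J_*^2\le\int_W1/J_*=V(R)\qquad\text{whenever }\ell(\Gamma)\le R.$$

Fix $\eta>0$. Approximate $1/J_*$ in $L^2$ by $v=a^2$, where $a$ is smooth with compact support in the interior of $W$ and $v\le\operatorname{ess\,sup}J_*^{-1}$. We can arrange that
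$$A:=\int v\ge(1-\eta)V(R),\qquad\sup_{\ell(\Gamma)\le R}\int v^2J_\Gamma\le(1+\eta)A. \tag{C.1}$$
For $R=\infty$ the supremum equals $\int v^2J_\infty$.

### C.2 The Prior

Define $h$ by
$$h^{2q+1}=\frac{Aq}{\pi(q+1)(2q+1)Qn}.$$
For $k\ge1$ let $e_k(x)=\sqrt2\cos2\pi kx$ and $e_{-k}(x)=\sqrt2\sin2\pi kx$. Put $u_k=2\pi|k|h$ and fix $\delta\in(0,1)$. Sums over $k$ below run over $\delta\le u_k<1$. Put $c_k=1-u_k^q$ and $\tau_k^2=c_k/(nu_k^q)$. Let
$$g=a\sum_k\theta_ke_k,\qquad\theta_k\sim N(0,\tau_k^2)\ \text{independently}.$$

Since $e_k^2+e_{-k}^2=2$, Leibniz's rule and a Riemann sum give
$$E\|g^{(q)}\|^2=\frac{A+o(1)}{\pi nh^{2q+1}}\int_\delta^1u^q(1-u^q)\,du .$$
The limit is strictly less than $Q$, because $\delta>0$. Also $E\sup|g|=O(h^{-1}n^{-1/2})=o(1)$.

As functions of the $\theta_k/\tau_k$, both $\|g^{(q)}\|$ and $\sup|g|$ have Lipschitz constants $O(h^{1/2})$. Gaussian concentration gives $\Pr(g\notin\mathcal G)\le Ce^{-c/h}$. By the Cauchy–Schwarz inequality, the maximum risk over $\mathcal G$ is therefore at least the Bayes risk minus $o(n^{-1})$.

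### C.3 The Bayes Risk

Put $H_n(z)=\sum_kc_k\cos2\pi kz$ and $K=\sum_kc_k^2\asymp h^{-1}$. Let
$$\Phi(x)(t)=a(x)a(t)H_n(t-x).$$
Then (B.1) holds with $C_0=\sup v^2$. We have $\int_0^1H_n^2=K$, and summation by parts gives $|H_n(z)|\le C/|\sin\pi z|$. Thus $H_n^2/K$ is a periodic approximate identity, and
$$\|\Phi(x)\|^2=K\{v(x)^2+o(1)\}\quad\text{uniformly in }x. \tag{C.2}$$

The derivative in $\theta_k$ of the joint log density of $\theta$ and the data is
$$\psi_k=\sum_{i,j}a(X_{ij})e_k(X_{ij})(\Omega\varepsilon_i)_j-\theta_k/\tau_k^2.$$
It has conditional mean zero given the data and $\xi$, and $E(\theta_l\psi_k)=-1(l=k)$. Put
$$\Xi=\sum_kc_k\psi_k\,ae_k=U-\Xi_0,\qquad\Xi_0=\sum_kc_k\tau_k^{-2}\theta_k\,ae_k,$$
with $U$ as in Appendix B. Then
$$E\langle\hat g-g,\Xi\rangle=A\sum_kc_k,\qquad E\|\Xi_0\|^2=nA\sum_kc_k(1-c_k),\qquad E\langle U,\Xi_0\rangle=0 .$$

Both $\hat g-g$ and $\Xi_0$ are $\mathcal A$-measurable. We may therefore replace $\Xi$ by $E(\Xi\mid\mathcal A)$ before applying the Cauchy–Schwarz inequality. This gives
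$$E\|\hat g-g\|^2\ge\frac{(A\sum_kc_k)^2}{E\|U\|^2-\mathcal E_n+nA\sum_kc_k(1-c_k)}. \tag{C.3}$$
By (B.2) and (C.2), $E\|U\|^2=nK\{\int v^2J_\infty+o(1)\}$.

*Lower bound in Theorem 1.* If $R<\infty$, Lemma 1 applies because $\log K\asymp\log n$. With (C.1) and (C.2) it gives
$$E\|U\|^2-\mathcal E_n\le nKA\{1+\eta+o(1)\}.$$
If $R=\infty$, the same inequality holds with $\mathcal E_n$ replaced by zero. No conditioning is then needed, so the argument covers all estimators.

The right side of (C.3) is thus at least $A\sum_kc_k/[n\{1+\eta+o(1)\}]$. Moreover,
$$h\sum_kc_k\to\frac1\pi\int_\delta^1(1-u^q)\,du,\qquad\frac{Aq}{\pi(q+1)nh}=\mathsf P(A/n)^\alpha .$$
Letting $\delta\to0$ and $\eta\to0$ proves the lower bound. ∎

*Necessity in Theorem 2(a).* If $B_{\rm in}/n\not\to\infty$, pass to a subsequence on which it is bounded. Use the prior constructed from $J_*=J_\infty$, and choose $0<\epsilon<\nu-(2q+1)\beta$. Since $\log K\sim(\log n)/(2q+1)$, the export condition of Lemma 2 holds for large $n$.

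The function $1/J_\infty$ is bounded away from zero. By (C.2), the remaining condition of Lemma 2 holds with a fixed $c_0$ once $v$ is close enough to $1/J_\infty$. Thus $\mathcal E_n\ge\{c_*-o(1)\}nK$, with $c_*$ independent of $\eta$ and $\delta$.

For $\delta\le1/2$, the limit of $K/\sum_kc_k$ is bounded away from zero. The denominator in (C.3) is therefore at most $nA\{1+\eta-c+o(1)\}\sum_kc_k$, with $c>0$ independent of $\eta$ and $\delta$. Letting both tend to zero gives $\liminf n^\alpha\mathcal M_n>\mathsf PV(\infty)^\alpha$ on the subsequence. ∎

## Appendix D Estimators That Attain the Bounds

All bounds in this appendix are uniform over $\mathcal G$ and the admissible error distributions.

### D.1 Reduction to Finite Allocations

Suppose that $0<R<\infty$, and take a nearly optimal allocation in (4). Mixing in a small multiple of $I$ makes its cost strictly less than $R$. Next replace it by its conditional mean given $S$ and the cells of $X_S$ in a fine dyadic partition of $W$. This does not increase the cost, and by martingale convergence it changes $\int_WJ_\Gamma^{-1}$ arbitrarily little.

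It therefore suffices to attain the constant $\mathsf P(\int_WJ^{-1})^\alpha$, where $J=J_\Gamma$, for an allocation with finitely many values and $\ell(\Gamma)<R$. The inside announces the value $\Gamma_i$ for each subject, using $O(n)$ bits.

No announcement is needed when $\Gamma$ depends only on $S$. This covers independent uniform covariates, by Appendix A. It also covers $R=\infty$, where we take $\Gamma$ to be a small multiple of $I$. If $R=0$ we take $\Gamma=I$, and nothing is sent in either direction.

### D.2 A Pilot Estimator

Set aside $n_0=\lfloor n/\log n\rfloor$ subjects, and put $n_1=n-n_0$. Partition $[0,1]$ into intervals with lengths of order $n^{-1/2}$, with the ends of $W$ among the knots. Let $P(t,x)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $q$. Put
$$\tilde g(t)=n_0^{-1}\sum_{i\le n_0}\sum_jP(t,X_{ij})Y_{ij}/f_+(X_{ij}),\qquad u=g-\tilde g .$$
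Each side can compute $\tilde g$ on its own region.

We have $E\tilde g=Pg$, with $\int_0^1(g-Pg)^2\le Cn^{-q}$ and $\sup(g-Pg)^2\le Cn^{-1/2}$. Also $\int|P(t,x)|^rdx\le Cn^{(r-1)/2}$ for $r=2,4$, and $\operatorname{var}(\int\varphi\tilde g)\le Cn_0^{-1}\int\varphi^2$. The second and fourth moment formulas for independent sums now give
$$\sup_tEu(t)^4\le\frac{C\log^2n}n,\qquad E\|\mathcal Nu\|^2\le\frac{C\log n}n, \tag{D.1}$$
for any fixed integral operator $\mathcal N$ with a bounded kernel.

For $i>n_0$, define the residuals $\tilde\varepsilon_i=Y_i-\tilde g(X_i)=\varepsilon_i+u(X_i)$. Sums and products over $i$ below run over these subjects.

### D.3 Transmitting the Residuals

We use coding with side information (Wyner and Ziv, 1976), through the following result.

*Poisson matching lemma* (Li and Anantharam, 2018, Lemma 1). Let $(Z_l,t_l)$ be a Poisson process with intensity $\mu\times\text{Lebesgue}$ on $\mathcal Z\times[0,\infty)$, where $\mu$ is $\sigma$-finite and $\mathcal Z$ is Polish. For a $\mu$-density $p$, let $Z[p]$ be the $Z_l$ that minimizes $t_l/p(Z_l)$. Then $Z[p]$ has density $p$, and for any other density $p'$,
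$$\Pr(Z[p']\ne Z[p]\mid Z[p])\le p(Z[p])/p'(Z[p]).$$

Take $\mathcal Z=\mathbb R^d\times\{1,\dots,2^{B_{\rm in}}\}$, where $d=\sum_i|T_i|$. The shared element $\xi$ contains one such process for each possible $d$. Put $\Lambda_i=(\Gamma_i^{-1}-I)^{1/2}$, and let $\phi_\Upsilon$ be the $N(0,\Upsilon)$ density. The outside computes $(z,b)=Z[p]$ for
$$p(z,b)=2^{-B_{\rm in}}\prod_i\phi_I\big(z_i-\Lambda_i\Omega_{TT}^{1/2}\tilde\varepsilon_{iT}\big),$$
and sends $b$. The inside computes $Z[p']$ for
$$p'(z',b')=1(b'=b)\prod_i\phi_{\Gamma_i^{-1}}\big(z_i'+\Lambda_iF_i^\top\tilde\varepsilon_{iS}\big).$$

Given the data, the vectors $N_i=z_i-\Lambda_i\Omega_{TT}^{1/2}\tilde\varepsilon_{iT}$ are independent standard normal. If the two selections agree, the inside learns
$$\chi_i=z_i+\Lambda_iF_i^\top\tilde\varepsilon_{iS}=\Lambda_i\big(\Omega_{TT}^{1/2}\tilde\varepsilon_{iT}+F_i^\top\tilde\varepsilon_{iS}\big)+N_i .$$
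Apply the lemma conditionally on the data, once for each value of $b$. The conditional probability of disagreement is at most
$$2^{-B_{\rm in}}\exp\Big\{\tfrac12\sum_i\big(-\ln\det\Gamma_i+\chi_i^\top\Gamma_i\chi_i-\|N_i\|^2\big)\Big\}. \tag{D.2}$$

First replace $\chi_i$ by $\chi_i^0=\Lambda_i\zeta_i+N_i$, whose conditional covariance is $\Gamma_i^{-1}$. The exponent then has mean $n_1\ell(\Gamma)\ln2$, and it has variance $O(n)$ by Condition 2. Also $\sum_i\|\chi_i^0\|^2\le Cn$ with probability $1-O(n^{-1})$.

Next, $\|\chi_i-\chi_i^0\|\le C\|u(X_i)\|$. For every fixed $\delta\in(0,1)$, (D.1) and Markov's inequality give
$$\Pr\Big\{\sum_i\|u(X_i)\|^2>\delta n\Big\}=O(n^{-1}\log^2n).$$
Outside these exceptional events, the replacement changes the exponent by at most $Cn\delta^{1/2}$.

Since $\ell(\Gamma)<R$, a small choice of $\delta$ and Chebyshev's inequality make (D.2) at most $e^{-cn}$, except with probability $O(n^{-1}\log^2n)$. We truncate the final estimator to $[-L,L]$, so disagreement contributes $o(n^{-\alpha})$ to the risk. It remains to bound the risk of the untruncated estimator based on the true $\chi_i$.

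### D.4 The Smoother

Put
$$\gamma=\frac1{2\pi}\int(1-|y|^q)_+^2\,dy=\frac{2q^2}{\pi(q+1)(2q+1)}.$$
For $\eta>0$ choose an even, smooth, compactly supported function $\hat k$ that equals 1 near zero and satisfies
$$(1-|y|^q)_+\le\hat k(y)\le1,\qquad\frac1{2\pi}\int\hat k^2\le\gamma+\eta.$$
Its inverse Fourier transform $k$ is a Schwartz function with integral one and vanishing higher moments. Let $h\asymp n^{-1/(2q+1)}$ and $k_h=h^{-1}k(\cdot/h)$.

Define a kernel $H$ on $W\times W$ as follows. If $t$ is at least $h^{1/2}$ from both ends of $W$, put $H(t,x)=k_h(t-x)$. For $t$ in the two remaining strips, let $H$ be the projection kernel for piecewise polynomials of degree less than $q$, on cells with lengths of order $h^{5/4}$.

The operator $H$ has norm at most 2. The strips contribute $O(h^{-3/4})$ to its squared Hilbert–Schmidt norm and $O(h^{5q/2})$ to $\|Hg-g\|^2$.

Extend $g|_W$ to $\bar g$ on $\mathbb R$ by Taylor polynomials, so that $\bar g^{(q)}=0$ off $W$. Then $\bar g-k_h*\bar g$ is obtained from $\bar g^{(q)}$ by the Fourier multiplier $\{1-\hat k(hy)\}/(iy)^q$, whose modulus is at most $h^q$. The extension grows at most polynomially, uniformly over $\mathcal G$. Away from the strips, restricting the convolution to $W$ therefore changes it by less than any power of $h$. Hence
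$$\|Hg-g\|^2\le\{Q+o(1)\}h^{2q},\qquad\int_W\frac{\|H(\cdot,x)\|^2}{J(x)}\,dx\le\frac{\gamma+\eta+o(1)}h\int_W\frac1J . \tag{D.3}$$

### D.5 Upper Bound in Theorem 1

Put $\Phi(x)=H(\cdot,x)/J(x)$, and define
$$s_i=\Sigma_{SS}^{-1}\tilde\varepsilon_{iS}+F_i\Gamma_i\Lambda_i\chi_i,\qquad\hat g=H\tilde g+n_1^{-1}\sum_i\sum_{j\in S_i}\Phi(X_{ij})s_{ij}. \tag{D.4}$$
Since $\Gamma\Lambda^2=I-\Gamma$, equation (3) shows that the matrix $\Omega_{SS}-F\Gamma F^\top$ plays two roles. It is the coefficient of $\tilde\varepsilon_{iS}$ in $s_i$. It is also the conditional covariance of $s_i$ given $X_i$ when $u=0$.

By the first fact and the definition of $J$, the mean of $\hat g$ given the pilot is
$$H\tilde g+Hu+H\mathcal Nu=Hg+H\mathcal Nu .$$
Here $\mathcal N$ collects the terms in which $u(X_{ik})$ enters $s_{ij}$ with $k\ne j$. Its kernel is bounded because the pair densities are bounded. By (D.1), $E\|H\mathcal Nu\|^2=o(n^{-\alpha})$.

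Given the pilot, the summands in (D.4) are independent over $i$. By the second fact, their part that does not involve $u$ has integrated variance
$$n_1^{-1}\Big\{\int_W\|\Phi(x)\|^2J(x)\,dx+O(h^{-1/2})\Big\}.$$
The remainder bounds the terms with $j\ne k$. It comes from the first inequality in (B.2), which uses only the operator norm of $\Phi$. The part involving $u$ has expected integrated variance at most $C(nh)^{-1}\sup_tEu(t)^2=o(n^{-\alpha})$.

Combining these bounds with (D.3), we obtain
$$E\|\hat g-g\|^2\le Qh^{2q}+\frac{\gamma+\eta}{nh}\int_W\frac1J+o(n^{-\alpha}).$$
Minimizing over $h$ and letting $\eta\to0$ gives the constant $\mathsf P(\int_WJ^{-1})^\alpha$. This completes the proof of Theorem 1. The case $R=\infty$ also proves sufficiency in Theorem 2(a). ∎

### D.6 Proof of Theorem 2(b)

Take $J=J_\infty$ and $s_i=(\Omega\tilde\varepsilon_i)_S$ in (D.4). The calculation in D.5 applies unchanged. The only term that the inside cannot compute is
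$$n_1^{-1}\sum_i\sum_{j\in S_i^\circ}\Phi(X_{ij})(\Omega_{ST}\tilde\varepsilon_{iT})_j. \tag{D.5}$$

Divide $W$ into $\lceil h^{-1}\log n\rceil$ equal cells, and let $\bar\Phi$ be the cellwise average of $\Phi$. This is the best cellwise constant approximation in $L^2$. We have $\|k_h(\cdot-x)-k_h(\cdot-x')\|^2\le Ch^{-3}|x-x'|^2$, and the cell averages of $1/J$ converge in $L^2$. The strips contribute $O(h^{-3/4})$. It follows that $\int_W\|\Phi-\bar\Phi\|^2=o(h^{-1})$.

Replace $\Phi$ by $\bar\Phi$ in (D.5). The difference has expected conditional variance $o\{1/(nh)\}$ given the pilot. Its conditional mean is $\int(\bar\Phi-\Phi)\,\mathcal N'u$ for an operator $\mathcal N'$ with a bounded kernel. Averaging does not increase the operator norm of $\Phi$, so this mean is negligible by (D.1).

The inside now exports the cell of each $X_{ij}$ with $j\in S_i^\circ$. Each cell costs $\{1+o(1)\}(\log_2n)/(2q+1)$ bits. Since $\beta>\nu/(2q+1)$, Chebyshev's inequality shows that the list fits in a padded message of $B_{\rm out}$ bits, except with probability $O(n^{-1})$.

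For each cell, the outside returns the sum of the corresponding $(\Omega_{ST}\tilde\varepsilon_{iT})_j$, truncated at $\pm n^3$ and rounded to a multiple of $1/n$. This takes $O(h^{-1}\log^2n)=o(n^{1/2})$ bits. Truncation occurs with probability $O(n^{-1})$, and rounding changes (D.5) by $O(n^{-1})$ in norm. After the estimate is truncated to $[-L,L]$, the exceptional events contribute $O(n^{-1})$ to the risk. ∎

## Appendix E Proof of Theorem 3

Give $H^q[0,1]$ the inner product
$$\langle u,\varphi\rangle_\lambda=E\{u(X)^\top\Omega\varphi(X)\}+\lambda\int_0^1u^{(q)}\varphi^{(q)} .$$
Its squared norm is within constant factors of $\int_0^1u^2+h^{2q}\int_0^1\{u^{(q)}\}^2$. The Sobolev interpolation inequalities give
$$h^2\int_0^1(u')^2\le C\|u\|_\lambda^2,\qquad h\sup u^2\le C\|u\|^2_\lambda.$$

Let $G_x$ be the reproducing kernel at $x$. The second inequality, and a bump function of width $h$, show that $G_x(x)=\|G_x\|_\lambda^2\asymp h^{-1}$. The first then gives $|G_x(t)-G_x(x)|\le C|t-x|^{1/2}h^{-3/2}$. Hence
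$$c/h\le\|G_x\|^2\le C/h\qquad(x\in W). \tag{E.1}$$
The integral operator $G$ with this kernel has bounded norm on $L^2[0,1]$. Thus $\Phi(x)=G_x|_W$ satisfies (B.1) with $K=1/h$.

We next show that
$$\int_{[0,1]\setminus W}\|G_x\|^2dx=O(1). \tag{E.2}$$
Write $E\{u(X)^\top\Omega\varphi(X)\}=\int_0^1(J_\infty u+\mathcal Nu)\varphi$, where $\mathcal N$ has a bounded kernel. Let $G^0$ be the operator defined like $G$ but with $\mathcal N$ omitted. It also has bounded norm, and $G-G^0=-G^0\mathcal NG$ has bounded Hilbert–Schmidt norm.

If $p$ vanishes on $W$, then $u=G^0p$ solves $(-1)^q\lambda u^{(2q)}+J_\infty u=0$ on $W$. The block of $G^0$ that maps the outside to $W$ therefore has rank at most $2q$. Its Hilbert–Schmidt norm is bounded, which proves (E.2).

Let $\mathcal D_n$ be the operator $n^{-1}\sum_{i,j,k}\sigma^{jk}G_{X_{ij}}\otimes G_{X_{ik}}$ on $(H^q,\langle\cdot,\cdot\rangle_\lambda)$, minus its mean. The normal equations for the spline are
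$$(I+\mathcal D_n)\hat g_\lambda=n^{-1}\sum_{i,j}G_{X_{ij}}(\Omega Y_i)_j .$$
The expected squared Hilbert–Schmidt norm of $\mathcal D_n$ is $O\{1/(nh^2)\}=o(1)$. Choose $\delta_n\to0$ such that the event $D=\{\|\mathcal D_n\|_{\rm op}\le\delta_n\}$ has probability tending to one. This event depends only on the covariates, so $D\in\mathcal A$.

Put $U^+=\sum_{i,j}G_{X_{ij}}(\Omega\varepsilon_i)_j$. Given the covariates, the mean of $\|U^+\|_\lambda^2$ is at most $Cn/h$. On $D$, replacing $(I+\mathcal D_n)^{-1}U^+$ by $U^+$ therefore makes an error with mean square $o(n/h)$. By (E.2), the terms of $U^+$ with $X_{ij}\notin W$ have mean square $O(n)$ in $L^2(W)$. The remaining terms form the variable $U$ of Appendix B.

Both $\hat g$ and the conditional mean of $\hat g_\lambda$ given the covariates are $\mathcal A$-measurable. On $D$ we can thus write
$$n(\hat g-\hat g_\lambda)=Z-U-U',$$
where $Z$ is $\mathcal A$-measurable and $E(\|U'\|^21_D)=o(n/h)$. Moreover,
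$$E(\|Z-U\|^21_D)\ge E\{\|U-E(U\mid\mathcal A)\|^21_D\}\ge\mathcal E_n-C(n/h)\Pr(D^c).$$
Lemma 1, (E.1) and (A.1) give $\mathcal E_n\ge(n/h)\{c\,4^{-R/\kappa}-o(1)\}$. The triangle inequality completes the proof. ∎
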